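# Sharp Rates for High-Dimensional Private Empirical Risk Minimization by Square-Root Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study differentially private empirical risk minimization (DP-ERM) for smooth, unconstrained problems in high dimension. Mangold, Bellet, Salmon and Tommasi showed that private greedy coordinate descent can exploit the structure of such problems. We give one polynomial-time algorithm that, up to logarithmic factors, improves both parts of their utility theorem under weaker assumptions. Its main step adds Gaussian noise to the square root of an entropy-regularized minimizer. For $\mu_2$-strongly convex objectives with an $s$-sparse, nearly optimal point, it has excess risk $\widetilde O(s^2/(\mu_2^{4/3}n^2\epsilon^2))$, where earlier analyses give $\mu_2^{2}$ or a higher power in the denominator. A new lower bound shows that the exponent $4/3$ is optimal for this class. The same algorithm is minimax optimal, up to logarithmic factors, for solutions bounded in $\ell_q$-norm, for all $q\in[1,2]$ at once.

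## 1 Introduction

A model fitted to personal records can reveal those records. Differential privacy (DP) limits this risk, and the basic training task under DP is to approximate

$$
w^*\in\operatorname*{argmin}_{w\in\mathbb R^p}\Big\{f(w)=\frac1n\sum_{i=1}^n\ell(w;d_i)\Big\},\tag{1}
$$

for a convex loss $\ell$ and a dataset $D=(d_1,\dots,d_n)$. In the worst case, the excess risk of any private algorithm grows polynomially with $p$ (Bassily et al., 2014).

Structured problems can be easier. Mangold et al. (2023) proposed private greedy coordinate descent (DP-GCD) and bounded its utility by $\ell_1$-norm quantities, without constraining the problem. They refined this bound for quasi-sparse solutions, assuming that the iterates stay sparse. Since DP-GCD can be worse than private stochastic gradient descent (DP-SGD) in the Euclidean regime, they asked whether one algorithm can be optimal in all regimes.

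We propose *private square-root localization* (DP-SRL). It separates two tasks that greedy methods perform together: finding a small $\ell_1$-ball around the solution, and decreasing the objective. The first task can be carried out at a privacy cost that does not depend on smoothness, and this separation is what improves the rate.

The table compares the guarantees. Smoothness constants are normalized to one, $L$ bounds the entries of the gradients, $\eta=L/(n\epsilon)$, and logarithms are omitted. The $\ell_1$-radius $R_1$ of the initial sublevel set is at least $\|w^*\|_1$, and $\mu_1\le 1/p$ always holds.

| Objective | DP-GCD | DP-SRL |
|---|---|---|
| convex, $r=\lVert w^*\rVert_1\ge\eta$ | $(R_1^2\eta)^{2/3}$ | $\min\{(r^2\eta)^{2/3},\sqrt p\,r\eta\}$ |
| $\mu_1$-strongly convex in $\ell_1$ | $\eta^2/\mu_1^2$ | $p\eta^2/\mu_1$ |
| the same, $w^*$ is $s$-sparse | $\eta^2/\mu_1^2$ | $s^{2/3}\eta^2/\mu_1^{4/3}$ |
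| $\mu_2$-strongly convex in $\ell_2$, $w^*$ is $s$-sparse | $s^2\eta^2/\mu_2^2$ if iterates are $O(s)$-sparse (see Remark 4.6) | $s^2\eta^2/\mu_2^{4/3}$ |

We make three contributions.

1. We prove a general utility bound for DP-SRL (Theorem 4.3) that contains every row of the table. The algorithm is not told the sparsity or the curvature. To our knowledge, no earlier method attains the last two rates.
2. We determine, up to logarithmic factors, the minimax risk of strongly convex problems with a sparse, nearly optimal point (Theorems 4.5 and 5.1). It equals the known-support rate $s^2\eta^2/\mu_2$ multiplied by $\min\{\mu_2^{-1/3},\sqrt{p/s},\sqrt s\}$. Only the third branch uses exponential time.
3. We show that DP-SRL is nearly optimal in every $\ell_q$ regime, $1\le q\le2$. This answers the question of Mangold et al. (2023) in their component-Lipschitz model.

Sections 2 and 3 cover earlier work and background. Section 4 presents the algorithm and its guarantees, Section 5 gives the lower bounds, and Section 6 discusses limitations. Complete proofs are in the appendices.

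## 2 Related Work

**DP-ML in Euclidean geometry.** Bassily et al. (2014) determined the optimal rates of DP-ERM under Euclidean assumptions. Feldman et al. (2020) introduced iterative localization in private optimization, and Asi et al. (2021b) used it to adapt to growth conditions. These rates are polynomial in $p$.

**DP-ML in high dimension.** On an $\ell_1$-ball of known radius $R$, private Frank-Wolfe has error $\widetilde O((R^2\eta)^{2/3})$ (Talwar et al., 2015). Localized mirror descent has privacy cost $\widetilde O(\sqrt pR\eta)$ (Asi et al., 2021a). Our refinement step combines these two ideas. González et al. (2024) privatize entropic mirror descent by sampling vertices from its iterates, which is related in spirit to our use of entropy.

For sparse problems, the closest results are DP-GCD, noisy iterative hard thresholding (Wang and Gu, 2019; Cai et al., 2021), and the perturbation of a non-private sparse estimator by Wang and Gu (2020). Thresholding analyses either treat the condition number as a constant or inflate the working sparsity by its square. Even ignoring this inflation, the squared distance $s^2\eta^2/\mu_2^2$ of Wang and Gu (2020) only yields an excess risk of that same order.

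Recent work treats other sparse tasks, including pure-DP mean estimation (Chen et al., 2026) and exact support recovery under a minimum-signal condition (Gu and Cai, 2026).

**Non-private sparse optimization.** Shrinking $\ell_1$-balls around a sparse solution is a known technique in stochastic optimization (Agarwal et al., 2012). Juditsky et al. (2023) combine it with hard thresholding between stages, and our outer loop follows that pattern. The new element is the private implementation of a stage.

**Lower bounds.** We use the fingerprinting method (Bun et al., 2014) in the form developed by Dwork et al. (2015) and Steinke and Ullman (2017). Applied directly to $s$ coordinates, it gives only the known-support rate. We strengthen it using lossless expanders and a counting argument of Berinde et al. (2008).

## 3 Preliminaries

**Norms.** Let $H_s(v)$ keep $s$ entries of $v$ of largest modulus and set the others to zero. Define

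$$
\|v\|_{(s)}=\|H_s(v)\|_1,\qquad \sigma_s(v)=\|v\|_1-\|v\|_{(s)}.
$$

For $s\ge1$, $\|\cdot\|_{(s)}$ is a norm. It satisfies $\|v\|_{(s)}\le\sqrt s\|v\|_2$, and $\|v\|_{(k)}\le2\|v\|_{(s)}$ when $k\le2s$.

We write $\mathbb B(c,R)$ for the closed $\ell_1$-ball, $\Sigma$ for the probability simplex in $\mathbb R^{2p}$, and $V=[I_p,-I_p]$. Thus $\mathbb B(c,R)=c+RV\Sigma$. Squares, square roots and absolute values of vectors are entrywise. We let $f^*=\min f$.

**Regularity assumptions.** We assume the following for all $w\in\mathbb R^p$, $t\in\mathbb R$, $j\in[p]$ and all records $d,d'$.

- **(A1)** The loss $\ell(\cdot;d)$ is convex and differentiable, and $|\nabla_j\ell(w;d)-\nabla_j\ell(w;d')|\le2L_j$.
- **(A2)** $f(w+te_j)\le f(w)+t\nabla_jf(w)+M_jt^2/2$.

Both follow from the assumptions of Mangold et al. (2023). Unlike Lipschitzness, (A1) also allows a data-independent ridge penalty.

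Given an initial point $w^0$, we work in the variable $\operatorname{diag}(M_j^{1/2})(w-w^0)$. We may therefore assume $w^0=0$ and $M_j=1$, with common constant $L=\max_jL_j/\sqrt{M_j}\le L_{\max}/\sqrt{M_{\min}}$. The quantities $R_{M,1},\mu_{M,1},\mu_{M,2}$ of Mangold et al. become our $R_1,\mu_1,\mu_2$. Their smoothness assumption becomes Euclidean $1$-smoothness, which is stronger than (A2).

Throughout,

$$
\Delta=\frac{2L}n,\qquad \eta=\frac L{n\epsilon},\qquad \psi(r)=\min\big\{(r^2\eta)^{2/3},\ \sqrt p\,r\eta\big\}.
$$

The function $\psi$ is increasing, and its two branches meet at $r=p^{3/2}\eta$. Moreover, $\psi(ar)\le a^{4/3}\psi(r)$ for $a\ge1$, and $\psi(r)\ge r\eta$ for $r\ge\eta$.

**Differential privacy.** Two datasets are neighbors if one is obtained from the other by replacing a record. An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\mathbb P[\mathcal A(D)\in S]\le e^\epsilon\mathbb P[\mathcal A(D')\in S]+\delta$ for all neighbors and all events $S$. Under (A1), the objectives of two neighbors differ by a function that is $\Delta$-Lipschitz in $\ell_1$-norm.

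We use four facts about zero-concentrated DP (zCDP; Bun and Steinke, 2016).

- Adding $\mathcal N(0,\sigma^2I)$ to a statistic of $\ell_2$-sensitivity $a$ is $a^2/(2\sigma^2)$-zCDP.
- An $(\epsilon,0)$-DP algorithm is $\epsilon^2/2$-zCDP.
- The zCDP parameters add under adaptive composition.
- $\varrho$-zCDP implies $(\varrho+2\sqrt{\varrho\log(1/\delta)},\delta)$-DP.

We also use the exponential mechanism (McSherry and Talwar, 2007). It samples $v$ from a finite set $U$ with probability proportional to $e^{-h(v)/\tau}$. If each score $h(v)$ has sensitivity $a$, it is $(2a/\tau,0)$-DP. It satisfies $h(v)\le\min_U h+\tau t$ except with probability $|U|e^{-t}$.

## 4 Private Square-Root Localization

We describe the algorithm (Section 4.1), establish its privacy (Section 4.2) and utility (Section 4.3), and specialize the result to quasi-sparse problems (Section 4.4). Section 4.5 discusses computation.

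### 4.1 The Algorithm

The inputs are $\epsilon,\delta,\zeta\in(0,1]$ and a bound $B\ge2\eta$ on the $\ell_1$-norm of the points we compete with. This bound may be crude, since it enters only through its logarithm. Set

$$
J=\lceil\log_2(B/\eta)\rceil,\qquad \mathcal K=\{0,p\}\cup\{2^i:i\ge0,\ 2^i\le p\},\qquad N=|\mathcal K|(J+2)^2,
$$

$$
\epsilon_0=\frac{\epsilon}{2\sqrt{N\log(e/\delta)}},\quad \eta_0=\frac\Delta{\epsilon_0},\quad \Lambda=\log\frac{4p^2N^3}\zeta,\quad \lambda_k=200\eta_0\sqrt{k\Lambda},\quad \nu=N\eta_0\sqrt{2\Lambda}.
$$

The notation $\widetilde O$ hides a fixed polynomial in $\log(ep/\zeta)$, $\log(e/\delta)$ and $\log(eB/\eta)$. In particular, $\eta_0$ and $\nu$ are $\widetilde O(\eta)$, and $\lambda_k\Lambda=\widetilde O(\sqrt k\eta)$.

> **Algorithm 1: DP-SRL**
> 1. For each $k\in\mathcal K$, set $c_{k,J}=0$. For $j=J,\dots,1$, set $c_{k,j-1}=\mathrm{Locate}(c_{k,j},2^j\eta,k)$.
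> 2. For each $k\in\mathcal K$ and $0\le j\le J$, set $w_{k,j}=\mathrm{Refine}(c_{k,j},2^j\eta)$.
> 3. Return $w_{\rm priv}=\mathrm{Select}(\{w_{k,j}\})$.

The subroutines are as follows.

> **Locate$(c,R,k)$.** If $k=0$, return $0$. Otherwise:
> 1. Let $F(x)=f(c+RVx)+\lambda_kR\sum_ix_i\log x_i$. With a deterministic solver, find $x\in\Sigma$ such that $F(x)\le\min_\Sigma F+R\Delta^2/(4\lambda_k)$.
> 2. Draw $\chi\sim\mathcal N(0,(2\eta_0/\lambda_k)^2I_{2p})$ and set $\widetilde w=c+RV(\sqrt x+\chi)^2$.
> 3. Return $H_k(\widetilde w)$.

> **Refine$(c,R)$.**
> 1. While $R>p^{3/2}\eta$, replace $c$ by $\mathrm{Locate}(c,R,p)$ and then $R$ by $R/2$.
> 2. (Private Frank-Wolfe.) Set $T=\lceil(R/\eta)^{2/3}\rceil$ and $w_0=c$. For $t=0,\dots,T-1$, draw $v_t\in\{\pm e_1,\dots,\pm e_p\}$ with probability proportional to $\exp(-\langle\nabla f(w_t),v_t\rangle/(2\eta_0\sqrt T))$, and set $w_{t+1}=\frac t{t+2}w_t+\frac2{t+2}(c+Rv_t)$.
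> 3. Return $w_T$.

> **Select.** List the distinct candidates as $w_1,\dots,w_m$.
> 1. For $a<b$, release $Y_{ab}=\frac{f(w_a)-f(w_b)}{\|w_a-w_b\|_1}+\mathcal N(0,N^2\eta_0^2)$, with independent noises.
> 2. Find $\widehat f\in\mathbb R^m$ such that $\Big|\frac{\widehat f_a-\widehat f_b}{\|w_a-w_b\|_1}-Y_{ab}\Big|\le\nu$ for all $a<b$. If there is none, return $0$.
> 3. Return a candidate minimizing $\widehat f_a+4\nu\|w_a\|_1$.

To see why the square root helps, consider a regularization level $\lambda$. Both $x$ and $\sqrt x$ have Euclidean sensitivity $O(\Delta/\lambda)$. Recovering $k$ entries of size $1/k$ from a noisy copy of $x$ requires $\lambda\approx k\eta$. Their square roots have size $1/\sqrt k$, so $\lambda\approx\sqrt k\eta$ is enough.

### 4.2 Privacy Guarantees

**Theorem 4.1.** *Under (A1), DP-SRL is $(\epsilon,\delta)$-DP.*

*Sketch of proof* (details in Appendix A). The entropy makes $F$ grow quadratically in Hellinger distance, which bounds the sensitivity of $\sqrt x$. Each call to Locate, each Frank-Wolfe run and the selection step is then $\epsilon_0^2/2$-zCDP. There are at most $N$ of them. ∎

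Privacy requires no smoothness, curvature or sparsity.

### 4.3 Utility Guarantees

We measure curvature only on the $s$ largest coordinates of a displacement.

**Definition 4.2.** Let $s\in[p]$, $\mu>0$ and $\rho\ge0$. The function $f$ has *$(s,\mu,\rho)$-growth at $u$* if $\sigma_s(u)\le\rho$ and, for all $w$,

$$
\|w-u\|_{(s)}\le\sqrt{\frac{2(f(w)-f(u))_+}{\mu}}+\rho+\frac{\|w-u\|_1}{100}.\tag{2}
$$

This covers the usual assumptions, as we verify in Appendix B.5.

- **(G1)** If $f$ is $\mu_1$-strongly convex in $\ell_1$-norm, it has $(s,\mu_1,\sigma_s(w^*))$-growth at $w^*$ for every $s$.
- **(G2)** If $f$ is $\mu_2$-strongly convex in $\ell_2$-norm, it has $(s,\mu_2/s,\sqrt{8s\xi/\mu_2})$-growth at every $s$-sparse $u$ with $f(u)\le f^*+\xi$.
- **(G3)** Suppose that $u$ is $s$-sparse and that restricted strong convexity (Negahban et al., 2012) holds in the form
$$f(u+v)-f(u)-\langle\nabla f(u),v\rangle\ge\frac{\mu_2}2\Big(\|v\|_2^2-\frac{\|v\|_1^2}{200^2s}\Big)\quad\text{for all }v.$$
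Then $f$ has $(s,\mu_2/s,100s\|\nabla f(u)\|_\infty/\mu_2)$-growth at $u$. This case allows $n\ll p$ without a ridge penalty.

**Theorem 4.3 (main result).** *Assume (A1) and (A2). With probability at least $1-\zeta$, the following hold simultaneously for all $u$ with $\|u\|_1\le B$.*

1. *Without further assumptions,*
$$f(w_{\rm priv})-f(u)\le\widetilde O\big(\psi(\eta+\|u\|_1)\big).$$
2. *Whenever $f$ has $(s,\mu,\rho)$-growth at $u$,*
$$f(w_{\rm priv})-f(u)\le\widetilde O\Big(\psi\Big(\eta+\rho+\frac{\sqrt s\,\eta}\mu\Big)\Big).$$

*Sketch of proof* (details in Appendix B). Suppose that $u\in\mathbb B(c,R)$ and $k\approx s$. The regularized minimizer in Locate exceeds $f(u)$ by $\widetilde O(\sqrt s\eta R)$. By (2), its distance to $u$ in the norm $\|\cdot\|_{(s)}$ is a small fraction of $R$, unless $R=\widetilde O(\rho+\sqrt s\eta/\mu)$. The noise is small in the same norm, and thresholding converts these bounds into an $\ell_1$ bound. The radius therefore halves until it reaches that level. Refine then has error $\widetilde O(\psi(R))$, and Select preserves this order. ∎

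**Discussion of the utility bounds.** The main theorem of Mangold et al. (2023, Section 4.3) gives $\widetilde O((R_1^2\eta)^{2/3})$ for convex objectives and $\widetilde O(\eta^2/\mu_1^2)$ for strongly convex ones.

*Convex objectives.* Part 1 replaces $R_1$, which can be infinite, by the norm of any comparator. For a known radius, its two branches are the rates of Talwar et al. (2015) and Asi et al. (2021a). The addition here is that they are attained together, without knowledge of the radius.

*Strongly convex objectives.* Note first that $\mu_1\le1/p$. To see this, start at $w^*$ and move each coordinate in turn by one unit against the current partial derivative. By (A2), $f$ increases by at most $p/2$, whereas strong convexity forces an increase of $\mu_1p^2/2$. The bound $\eta^2/\mu_1^2$ is therefore never below $p^2\eta^2$.

With (G1) and $s=p$, part 2 gives $p\eta^2/\mu_1$, which multiplies that bound by $p\mu_1\le1$. This dense rate is also what one expects from restarting the method of Asi et al. (2021a). The new rates arise for $s\ll p$. If $w^*$ is $s$-sparse, part 2 gives $s^{2/3}\eta^2/\mu_1^{4/3}$, which multiplies the DP-GCD bound by $(s\mu_1)^{2/3}\le(s/p)^{2/3}$.

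*Between $\ell_1$ and $\ell_2$.* The freedom to choose $u$ gives the following.

**Corollary 4.4.** *Assume (A1), and let $f$ be $1$-smooth in $\ell_2$-norm. Suppose that a minimizer satisfies $\|w^*\|_1\le B$ and $\|w^*\|_q\le R$, where $q\in[1,2]$ and $R\ge\eta$. Put $k_q=\min\{p,(R/\eta)^{2q/(q+2)}\}$. With probability at least $1-\zeta$,*

$$
f(w_{\rm priv})-f^*=\widetilde O\big(k_q^{3/2-1/q}R\eta\big)=\widetilde O\Big(\min\Big\{R^{\frac{4q}{q+2}}\eta^{\frac{4-2q}{q+2}},\ p^{\frac32-\frac1q}R\eta\Big\}\Big).
$$

For $q=1$, this includes the Frank-Wolfe rate. For $q=2$, it includes $pR\eta$, the rate of DP-SGD with Euclidean Lipschitz constant $\sqrt pL$. The algorithm is given neither $q$ nor $R$.

### 4.4 Optimal Utility on Quasi-Sparse Problems

We express quasi-sparsity by asking that some $s$-sparse point be $\xi$-optimal. Mangold et al. (2023) ask that at most $s$ entries of $w^*$ exceed $\alpha$ in modulus. Under their smoothness assumption, this implies our condition with $\xi=p\alpha^2/2$, which is also the consequence used in their proof.

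**Theorem 4.5.** *Assume (A1) and (A2), and let $f$ be $\mu_2$-strongly convex in $\ell_2$-norm. Suppose that some $s$-sparse $u$ satisfies $\|u\|_1\le B$ and $f(u)\le f^*+\xi$. With probability at least $1-\zeta$,*

$$
f(w_{\rm priv})-f^*\le\xi+\widetilde O\Big(\Big(\frac{s\xi\eta}{\mu_2}\Big)^{2/3}+\frac{s^2\eta^2}{\mu_2^{4/3}}\Big).\tag{3}
$$

*If $\xi\le s^2\eta^2/\mu_2$, and in particular if $u=w^*$, then with the same probability*

$$
f(w_{\rm priv})-f^*=\widetilde O\Big(\frac{s^2\eta^2}{\mu_2}\min\Big\{\mu_2^{-1/3},\sqrt{p/s}\Big\}\Big).\tag{4}
$$

*An $(\epsilon,\delta)$-DP variant running in exponential time adds the term $\sqrt s$ to this minimum.*

The proof is in Appendix B.6. It makes no assumption on the iterates.

**Remark 4.6.** Let $\bar s$ be the sparsity of the solution plus the assumed sparsity of the DP-GCD iterates. The last display of the quasi-sparse theorem of Mangold et al. (2023, Section 4.4) reads $\bar s^2\eta^2/\mu_2$. However, their proof has a noise term of order $T\bar s\eta^2/\mu_2$ and takes $T$ of order $\bar s/\mu_2$. It therefore establishes $\bar s^2\eta^2/\mu_2^2$, which is the bound we compare with. By Young's inequality and $\mu_2\le1$, (3) is always $\widetilde O(\xi+s^2\eta^2/\mu_2^2)$. When $\xi\le s^2\eta^2/\mu_2$, it gains a factor $\mu_2^{-2/3}$.

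### 4.5 Computational Cost

DP-SRL solves $\widetilde O(1)$ convex programs over $\Sigma$. Given values and gradients of $f$, each can be solved to the required accuracy in polynomial time, for example by the ellipsoid method. Each of the $\widetilde O(1)$ Frank-Wolfe runs uses at most $p$ gradients. Select solves a linear program of size $\widetilde O(1)$. We work with real arithmetic throughout.

## 5 Lower Bounds

Corollary 4.4 and the three-term form of (4) are optimal up to logarithmic factors.

**Theorem 5.1.** *There are absolute constants $c_1,C_1>0$ with the following property. Let $\epsilon\in(0,1]$ and $\delta\le c_1/n$. In each case below there is a loss satisfying (A1) such that, for every $(\epsilon,\delta)$-DP algorithm, there is a dataset as described. On this dataset, $f$ is $1$-smooth in $\ell_2$-norm, and the output $w$ satisfies the stated inequality with probability at least $1/200$.*

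1. *Let $q\in[1,2]$ and $R>0$ satisfy $C_1\le k_q\le n^2\epsilon^2$. The objective has a minimizer with $\|w^*\|_q\le R$, and*
$$f(w)-f^*\ge c_1k_q^{3/2-1/q}R\eta.$$
2. *Let $0<\mu_2\le c_1$, $C_1\le s\le p$ and $\min\{s,\sqrt p\}\le n\epsilon$. The objective is $\mu_2$-strongly convex, some $s$-sparse $u$ has $\|u\|_1\le s^{3/2}\eta/\mu_2$ and $f(u)\le f^*+s^2\eta^2/\mu_2$, and*
$$f(w)-f^*\ge c_1\frac{s^2\eta^2}{\mu_2}\min\Big\{\mu_2^{-1/3},\sqrt{p/s},\sqrt s\Big\}.$$

*Sketch of proof* (details in Appendix C). Each informative record holds one secret bit, and the bits together select a support from an expander. The record penalizes the distance to the convex hull of the sparse vectors compatible with its bit. By privacy, an accurate output must also be close to the hull for the opposite bit. Expansion then forces the output to be spread over many more than $s$ coordinates.

A second penalty requires correlation with a fingerprinting code. For such a spread output, this contradicts privacy. Yet a sparse vector makes both penalties vanish. Smoothing and rescaling complete the proof. ∎

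If the support of $u$ were public, (4) with $p=s$ would give $\widetilde O(s^2\eta^2/\mu_2)$. Part 2 thus shows that an unknown support has a polynomial cost on ill-conditioned problems.

## 6 Conclusion and Discussion

DP-SRL improves the convex, strongly convex and quasi-sparse guarantees of DP-GCD with a single adaptive algorithm. It lowers the exponent of the condition number in private sparse optimization from $2$ to $4/3$. This exponent is optimal when a sparse point is optimal up to the known-support error.

Some questions remain. Our lower bound uses a sparse point that is only nearly optimal. If the minimizer is exactly sparse, our upper bound applies, but we do not know whether $s^2\eta^2/\mu_2$ is attainable. We also do not know whether the $\sqrt s$ branch can be reached in polynomial time.

Our optimality statements concern coordinate-wise gradient bounds and smoothness of the average $f$. Extra information, such as a small Euclidean Lipschitz constant, can allow better rates. Finally, our constants and logarithmic factors are larger than those of DP-GCD, and we have not evaluated DP-SRL numerically.

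## References

- Agarwal, A., Negahban, S., and Wainwright, M. (2012). Stochastic optimization and sparse statistical recovery: Optimal algorithms for high dimensions. *NeurIPS*.
- Asi, H., Feldman, V., Koren, T., and Talwar, K. (2021a). Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. *ICML*.
- Asi, H., Levy, D., and Duchi, J. (2021b). Adapting to function difficulty and growth conditions in private optimization. *NeurIPS*.
- Bassily, R., Smith, A., and Thakurta, A. (2014). Private empirical risk minimization: Efficient algorithms and tight error bounds. *FOCS*.
- Berinde, R., Gilbert, A., Indyk, P., Karloff, H., and Strauss, M. (2008). Combining geometry and combinatorics: A unified approach to sparse signal recovery. *Allerton*.
- Bun, M., and Steinke, T. (2016). Concentrated differential privacy: Simplifications, extensions, and lower bounds. *TCC*.
- Bun, M., Ullman, J., and Vadhan, S. (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
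- Cai, T. T., Wang, Y., and Zhang, L. (2021). The cost of privacy: Optimal rates of convergence for parameter estimation with differential privacy. *Annals of Statistics*.
- Chen, H., Sridharan, D. N., and Steurer, D. (2026). Pure privacy for structured problems in polynomial time. arXiv:2612.34609.
- Dwork, C., Smith, A., Steinke, T., Ullman, J., and Vadhan, S. (2015). Robust traceability from trace amounts. *FOCS*.
- Feldman, V., Koren, T., and Talwar, K. (2020). Private stochastic convex optimization: Optimal rates in linear time. *STOC*.
- González, T., Guzmán, C., and Paquette, C. (2024). Mirror descent algorithms with nearly dimension-independent rates for differentially-private stochastic saddle-point problems. *COLT*.
- Gu, J., and Cai, T. T. (2026). Learning sparse support under differential privacy: Adaptive algorithms and minimax limits. arXiv:2610.05867.
- Juditsky, A., Kulunchakov, A., and Tsyntseus, H. (2023). Sparse recovery by reduced variance stochastic approximation. *Information and Inference*.
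- Mangold, P., Bellet, A., Salmon, J., and Tommasi, M. (2023). High-dimensional private empirical risk minimization by greedy coordinate descent. *AISTATS*. arXiv:2207.01560.
- McSherry, F., and Talwar, K. (2007). Mechanism design via differential privacy. *FOCS*.
- Negahban, S., Ravikumar, P., Wainwright, M., and Yu, B. (2012). A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers. *Statistical Science*.
- Steinke, T., and Ullman, J. (2017). Tight lower bounds for differentially private selection. *FOCS*.
- Talwar, K., Thakurta, A., and Zhang, L. (2015). Nearly optimal private LASSO. *NeurIPS*.
- Wang, L., and Gu, Q. (2019). Differentially private iterative gradient hard thresholding for sparse learning. *IJCAI*.
- Wang, L., and Gu, Q. (2020). A knowledge transfer framework for differentially private sparse learning. *AAAI*. arXiv:1909.06322.

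## Appendix A. Proof of Privacy

**Lemma A.1.** *For fixed $c$, $R$ and $k\ge1$, the vector $\sqrt x$ computed in Locate has $\ell_2$-sensitivity at most $2\Delta/\lambda_k$.*

*Proof.* For $x,y\in\Sigma$, write $\mathsf H(x,y)=\|\sqrt x-\sqrt y\|_2$. The inequality $-\log t\ge1-t$ and Cauchy–Schwarz give, respectively,

$$
\mathrm{KL}(x\|y)\ge2-2\sum_i\sqrt{x_iy_i}=\mathsf H(x,y)^2,\qquad \|x-y\|_1\le2\mathsf H(x,y).
$$

Let $x_*$ minimize $F$ on $\Sigma$. Its entries are positive, because $t\log t$ has slope $-\infty$ at zero and $f$ is differentiable. First-order optimality and convexity of $f$ then give, for all $y\in\Sigma$,

$$
F(y)-F(x_*)\ge\lambda_kR\,\mathrm{KL}(y\|x_*)\ge\lambda_kR\,\mathsf H(y,x_*)^2.\tag{5}
$$

Let $F'$ and $x_*'$ correspond to a neighboring dataset. Adding (5) for the two datasets yields

$$
2\lambda_kR\,\mathsf H(x_*,x_*')^2\le(F-F')(x_*')-(F-F')(x_*)\le\Delta R\|x_*-x_*'\|_1\le2\Delta R\,\mathsf H(x_*,x_*').
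$$

Hence $\mathsf H(x_*,x_*')\le\Delta/\lambda_k$. By (5), each approximate minimizer is within $\mathsf H$-distance $\Delta/(2\lambda_k)$ of the exact one. The triangle inequality concludes. ∎

**Proof of Theorem 4.1.** The data are accessed by three kinds of mechanisms. Given the earlier outputs, each is $\epsilon_0^2/2$-zCDP.

- Locate adds noise of standard deviation $2\eta_0/\lambda_k$ to a statistic of sensitivity $2\Delta/\lambda_k$.
- A Frank-Wolfe run consists of $T$ exponential mechanisms, each $(\epsilon_0/\sqrt T,0)$-DP.
- Select releases at most $N^2$ ratios, each of sensitivity $\Delta$. Their joint $\ell_2$-sensitivity is at most $N\Delta$, and the noise has standard deviation $N\eta_0$.

Each call to Refine makes at most $J$ calls to Locate and one Frank-Wolfe run. The number of mechanisms is thus at most $|\mathcal K|(J+(J+1)^2)+1\le N$. The algorithm is therefore $\varrho$-zCDP with $\varrho=\epsilon^2/(8\log(e/\delta))$. Finally,

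$$
\varrho+2\sqrt{\varrho\log(1/\delta)}\le\epsilon/8+\epsilon/\sqrt2<\epsilon.\qquad∎
$$

## Appendix B. Proof of Utility

We first bound all the noise terms (B.1). We then analyze Locate (B.2), Refine (B.3) and Select (B.4), and combine them (B.5 and B.6).

### B.1 Concentration

Let $\mathcal E$ be the event on which all of the following hold.

- In each call to Locate with $k\ge1$, $\|\chi\|_\infty\le(2\eta_0/\lambda_k)\sqrt{2\Lambda}=\sqrt2/(100\sqrt k)$.
- In each Frank-Wolfe step, $\langle\nabla f(w_t),v_t\rangle\le-\|\nabla f(w_t)\|_\infty+2\eta_0\sqrt T\Lambda$.
- In Select, every noise has modulus at most $\nu$.

Frank-Wolfe is always run with $\eta\le R\le p^{3/2}\eta$, so $T\le p$. Conditionally on the past, the three kinds of mechanisms fail with probability at most $4pe^{-\Lambda}$, $2p^2e^{-\Lambda}$ and $N^2e^{-\Lambda}$. Each of these is at most $\zeta/N$, so $\mathbb P(\mathcal E)\ge1-\zeta$.

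From now on we work on $\mathcal E$. This event does not depend on the comparator $u$.

### B.2 Localization Lemmas

**Lemma B.1.** *In a call to $\mathrm{Locate}(c,R,k)$ with $k\ge1$, the point $\bar w=c+RVx\in\mathbb B(c,R)$ satisfies*

$$
f(\bar w)\le\min_{\mathbb B(c,R)}f+\lambda_k\Lambda R,\qquad \|\widetilde w-\bar w\|_{(k)}\le R/24.
$$

*Proof.* On $\Sigma$, the sum $\sum_ix_i\log x_i$ lies in $[-\log(2p),0]$. Since $\Delta\le\lambda_k$, the excess of $f(\bar w)$ over the minimum is at most $\lambda_kR(\log(2p)+1/4)\le\lambda_k\Lambda R$.

Any $k$ coordinates of $\widetilde w-\bar w$ involve a set $I$ of $2k$ coordinates of $x$, and $\|\chi_I\|_2\le1/50$. Their total modulus is therefore at most

$$
R\sum_{i\in I}\big(2\sqrt{x_i}|\chi_i|+\chi_i^2\big)\le R\Big(\frac2{50}+\frac1{2500}\Big)\le\frac R{24}.\qquad∎
$$

**Lemma B.2.** *Suppose that $f$ has $(s,\mu,\rho)$-growth at $u\in\mathbb B(c,R)$, that $s\le k\le2s$, and that*

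$$
R\ge r_*:=56\rho+4608\lambda_k\Lambda/\mu.
$$

*Then $\|\mathrm{Locate}(c,R,k)-u\|_1\le R/2$.*

*Proof.* Put $v=\widetilde w-u$. Let $S$ index the $k$ largest entries of $u$, and let $S'$ be the set kept by $H_k(\widetilde w)$. From $\|\widetilde w_{S'}\|_1\ge\|\widetilde w_S\|_1$ we get $\|u_S\|_1-\|u_{S'}\|_1\le2\|v\|_{(k)}$. Consequently,

$$
\|H_k(\widetilde w)-u\|_1=\|v_{S'}\|_1+\sigma_k(u)+\|u_S\|_1-\|u_{S'}\|_1\le\rho+3\|v\|_{(k)}.
$$

Lemma B.1, inequality (2) and $\|\bar w-u\|_1\le2R$ give

$$
\|v\|_{(k)}\le\frac R{24}+2\|\bar w-u\|_{(s)}\le\frac R{24}+2\Big(\sqrt{\frac{2\lambda_k\Lambda R}\mu}+\rho+\frac R{50}\Big).
$$

The distance is thus at most

$$
7\rho+\frac R8+6\sqrt{\frac{2\lambda_k\Lambda R}\mu}+\frac{6R}{50}.
$$

When $R\ge r_*$, each of the four terms is at most $R/8$. ∎

Neither lemma uses (A2).

### B.3 Refinement Lemma

**Lemma B.3.** *Let $R=2^j\eta$ with $j\ge0$, and let $u\in\mathbb B(c,R)$. Then $w=\mathrm{Refine}(c,R)$ satisfies $f(w)-f(u)\le\widetilde O(\psi(R))$ and $\|w-u\|_1\le4R$.*

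*Proof.* For any $y$ and any $v\ne0$, the point $y+v$ is a convex combination of the points $y+\operatorname{sign}(v_i)\|v\|_1e_i$, with weights $|v_i|/\|v\|_1$. Convexity and (A2) therefore give

$$
f(y+v)\le f(y)+\langle\nabla f(y),v\rangle+\tfrac12\|v\|_1^2.\tag{6}
$$

*Case $R\le p^{3/2}\eta$.* Only Frank-Wolfe is run, and we follow the analysis of Talwar et al. (2015). Put $\gamma_t=2/(t+2)$, $a=2\eta_0\sqrt T\Lambda$ and $h_t=f(w_t)-f(u)-Ra$. By $\mathcal E$ and convexity,

$$
\langle\nabla f(w_t),c+Rv_t-w_t\rangle\le\langle\nabla f(w_t),u-w_t\rangle+Ra\le-h_t.
$$

Then (6) gives $h_{t+1}\le(1-\gamma_t)h_t+2\gamma_t^2R^2$. Since $\gamma_0=1$, induction yields $h_t\le8R^2/(t+2)$ for $t\ge1$. Using $(R/\eta)^{2/3}\le T\le2(R/\eta)^{2/3}$, we obtain

$$
f(w_T)-f(u)\le(8+3\Lambda\eta_0/\eta)(R^2\eta)^{2/3}=\widetilde O(\psi(R)).
$$

Both points lie in $\mathbb B(c,R)$, so their distance is at most $2R$.

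*Case $R>p^{3/2}\eta$.* Let $\mathbb B_0,\dots,\mathbb B_I$ be the successive balls, with radii $2^{-i}R$. Set $u^0=u$, and let $u^{i+1}\in\mathbb B_i$ be the point $\bar w$ of the call to Locate on $\mathbb B_i$. Here $H_p$ is the identity and $\|\cdot\|_{(p)}=\|\cdot\|_1$. By induction, Lemma B.1 shows that

$$
u^{i+1}\in\mathbb B_{i+1},\qquad f(u^{i+1})\le f(u^i)+\lambda_p\Lambda2^{-i}R.
$$

Applying the first case to $u^I\in\mathbb B_I$ gives

$$
f(w)-f(u)\le2\lambda_p\Lambda R+\widetilde O(p^2\eta^2)=\widetilde O(\sqrt pR\eta)=\widetilde O(\psi(R)).
$$

Finally, $u^i,u^{i+1}\in\mathbb B_i$ and $u^I,w\in\mathbb B_I$. Summing the diameters gives $\|w-u\|_1\le4R$. ∎

### B.4 Selection Lemma

Some candidates may be far from $u$. The next lemma shows that they cause no loss proportional to $B$.

**Lemma B.4.** *For every candidate $w$ and every $u$, the gap $G=f(w_{\rm priv})-f(u)$ satisfies*

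$$
G\le f(w)-f(u)+6\nu\big(\|w-u\|_1+\|u\|_1\big).\tag{7}
$$

*If $f$ has $(s,\mu,\rho)$-growth at $u$, then also*

$$
G\le2(f(w)-f(u))_++12\nu\|w-u\|_1+32\nu\rho+128\nu^2/\mu.\tag{8}
$$

*Proof.* On $\mathcal E$, the true values $f(w_a)$ are feasible in Select. Every feasible $\widehat f$ therefore estimates $f(w_a)-f(w_b)$ within $2\nu\|w_a-w_b\|_1$. The selection rule gives

$$
f(w_{\rm priv})-f(w)\le2\nu\|w_{\rm priv}-w\|_1+4\nu(\|w\|_1-\|w_{\rm priv}\|_1).
$$

With $v=w_{\rm priv}-u$, the triangle inequality yields

$$
G\le f(w)-f(u)+6\nu\|w-u\|_1+2\nu\|v\|_1+4\nu(\|u\|_1-\|u+v\|_1).\tag{9}
$$

Since $\|v\|_1\le\|u\|_1+\|u+v\|_1$, this proves (7).

For (8), split the coordinates into the $s$ largest of $u$ and the rest. This gives

$$
\|u\|_1-\|u+v\|_1\le2\sigma_s(u)+2\|v\|_{(s)}-\|v\|_1.
$$

By (2), the last two terms of (9) then sum to at most

$$
8\nu\rho+8\nu\|v\|_{(s)}-2\nu\|v\|_1\le16\nu\rho+8\nu\sqrt{2G_+/\mu}\le16\nu\rho+\frac{G_+}2+\frac{64\nu^2}\mu.
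$$

If $G>0$, rearranging proves (8). Otherwise (8) is immediate. ∎

### B.5 General Utility Result

**Proof of Theorem 4.3.** *Part 1.* Take the smallest $j\ge0$ with $2^j\eta\ge\|u\|_1$. Then $j\le J$ and $2^j\eta\le\eta+2\|u\|_1$. Since $c_{0,j}=0$, Lemma B.3 applies to $w_{0,j}$. The claim follows from (7) and the inequality $r\eta\le\psi(r)$ for $r\ge\eta$.

*Part 2.* Put $r=\eta+\rho+\sqrt s\eta/\mu$ and choose $k\in\mathcal K\cap[s,2s]$. The threshold of Lemma B.2 satisfies $r_*=\widetilde O(r)$. Let $j$ be the largest index in $\{0,\dots,J\}$ with $2^j\eta<r_*$, or $j=0$ if there is none.

Initially, $u\in\mathbb B(c_{k,J},2^J\eta)$. Repeated use of Lemma B.2 gives $u\in\mathbb B(c_{k,j},2^j\eta)$, and $2^j\eta\le\max\{\eta,r_*\}=\widetilde O(r)$. By Lemma B.3,

$$
f(w_{k,j})-f(u)\le\widetilde O(\psi(r)),\qquad \|w_{k,j}-u\|_1=\widetilde O(r).
$$

Apply (8) to this candidate. Its last three terms are $\widetilde O(r\eta)$, hence $\widetilde O(\psi(r))$. ∎

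**Verification of (G1)–(G3).** Statement (G1) follows from $\|\cdot\|_{(s)}\le\|\cdot\|_1$.

For (G2), strong convexity around $w^*$ gives

$$
\|w-u\|_2\le\sqrt{\frac{2(f(w)-f^*)}{\mu_2}}+\sqrt{\frac{2\xi}{\mu_2}}\le\sqrt{\frac{2(f(w)-f(u))_+}{\mu_2}}+\sqrt{\frac{8\xi}{\mu_2}},
$$

and we multiply by $\sqrt s$.

For (G3), put $\mu=\mu_2/s$ and $a=\|\nabla f(u)\|_\infty$. Then

$$
\|v\|_{(s)}^2\le\frac2\mu(f(u+v)-f(u))_++\frac{2a\|v\|_1}\mu+\frac{\|v\|_1^2}{200^2}.
$$

Take square roots and use $\sqrt{2a\|v\|_1/\mu}\le100a/\mu+\|v\|_1/200$. ∎

**Proof of Corollary 4.4.** If $k_q=p$, apply part 1 of Theorem 4.3 to $u=w^*$, using $\|w^*\|_1\le p^{1-1/q}R$ and the second branch of $\psi$.

Otherwise $R=k_q^{1/2+1/q}\eta$, and the claimed rate is $k_q^2\eta^2$. Let $u$ keep the entries of $w^*$ whose modulus exceeds $a=\sqrt{k_q}\,\eta$. Then

$$
\|u\|_1\le R^qa^{1-q}=k_q^{3/2}\eta,\qquad f(u)-f^*\le\tfrac12\|u-w^*\|_2^2\le\tfrac12R^qa^{2-q}=\tfrac12k_q^2\eta^2.
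$$

Part 1 and the first branch of $\psi$ conclude. ∎

### B.6 Utility for Quasi-Sparse Solutions

**Proof of Theorem 4.5.** Assumption (A2) forces $\mu_2\le1$. By (G2) and Theorem 4.3,

$$
f(w_{\rm priv})-f^*\le\xi+\widetilde O(\psi(r)),\qquad r=\sqrt{s\xi/\mu_2}+s^{3/2}\eta/\mu_2.
$$

The first branch of $\psi$ gives (3). If $\xi\le s^2\eta^2/\mu_2$, then $r\le2s^{3/2}\eta/\mu_2$, and the two branches give (4).

For the variant, replace $N$ by $2N$ and add one candidate for each pair $(k,j)$ with $k\ge1$. Writing $c=c_{k,j}$ and $R=2^j\eta$, draw this candidate from

$$
U=\{w\in(\eta/k)\mathbb Z^p:\ w\text{ is $k$-sparse},\ \|w-c\|_1\le2R\}
$$

with probability proportional to $\exp(-(f(w)-f(c))/(4R\eta_0))$. The set $U$ is nonempty because $c$ is $k$-sparse, and $|U|\le(p(4Rk/\eta+1))^k$.

The score has sensitivity $2R\Delta$, so the draw is $(\epsilon_0,0)$-DP and the proof of Theorem 4.1 applies. Except with probability $e^{-\Lambda}$, its value is within $4R\eta_0(\log|U|+\Lambda)=\widetilde O(kR\eta)$ of $\min_Uf$. We add these events to $\mathcal E$.

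Now take $(k,j)$ as in the proof of part 2 of Theorem 4.3. Round the nonzero entries of $u$ to the grid one at a time, each against the current partial derivative. This moves $u$ by at most $\eta\le R$, so the result lies in $U$. By (A2), it increases $f$ by at most $\eta^2$.

The new candidate thus exceeds $f(u)$ by $\widetilde O(sr\eta)$ and lies within $3R$ of $u$. By (8), the final error is $\xi+\widetilde O(sr\eta)=\widetilde O(s^{5/2}\eta^2/\mu_2)$. ∎

## Appendix C. Proof of the Lower Bounds

In C.1–C.3, fix integers $1\le h\le s$ with $hs\ge2000^2$, and set

$$
\gamma=\frac1{100},\qquad p'=600hs,\qquad m=\Big\lfloor\frac{\sqrt{hs}}{2000}\Big\rfloor,\qquad b=\lfloor\gamma hs\rfloor.
$$

Note that $s\ge2000$ and $1\le m\le s/2000$.

### C.1 Expansion Lemmas

**Lemma C.1.** *There are sets $S_z\subset[p']$ of size $s$, indexed by $z\in\{0,1\}^m$, such that $|\bigcup_{z\in Z}S_z|\ge(1-\gamma)s|Z|$ whenever $|Z|\le h$.*

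*Proof.* Split $[p']$ into $s$ blocks of size $600h$. Each set independently picks one uniform element from each block.

Fix $Z$ of size $t\le h$ and reveal its $ts$ choices in order. Each repeats an earlier one with conditional probability at most $1/600$. With $a=\lceil\gamma ts\rceil$, the probability of at least $a$ repetitions is at most

$$
\binom{ts}a600^{-a}\le(e/6)^a\le2^{-\gamma ts}.
$$

Since $m-\gamma s\le-19$, the total failure probability is at most $\sum_{t\ge1}2^{(m-\gamma s)t}<1$. ∎

Fix such sets. For $i\in[m]$ and $a\in\{0,1\}$, define

$$
K_{i,a}=\operatorname{conv}\bigcup_{z:\,z_i=a}\{v\in\mathbb R^{p'}:|v|\le\mathbf 1_{S_z}/s\},\qquad \phi_{i,a}(w)=\min_{v\in K_{i,a}}\|w-v\|_1.
$$

Each $K_{i,a}$ is contained in the unit $\ell_1$-ball. The next lemma says that a vector close to both $K_{i,0}$ and $K_{i,1}$ must be spread out.

**Lemma C.2.** *For all $w$ and $i$, $\ \|w\|_{(b)}\le\phi_{i,0}(w)+\phi_{i,1}(w)+6\gamma$.*

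*Proof.* Let $|I|=b$, and let $v^a\in K_{i,a}$ be nearest to $w$. For each $j$,

$$
|w_j|\le\min\{|v^0_j|,|v^1_j|\}+|w_j-v_j^0|+|w_j-v_j^1|.
$$

It therefore suffices to show that $\sum_{j\in I}\min\{|v_j^0|,|v_j^1|\}\le6\gamma$. There are probability vectors $\pi^a$, supported on $\{z:z_i=a\}$, such that $|v^a|\le\sum_z\pi^a_z\mathbf 1_{S_z}/s$.

Let $Z=\{z:|S_z\cap I|>2\gamma s\}$. If $Z$ had $h$ elements, Lemma C.1 would show that their sets cover more than $2\gamma hs-\gamma hs\ge b$ elements of $I$. Hence $|Z|<h$. The indices outside $Z$ contribute at most $2\gamma$ on $I$ for each $a$, and so at most $4\gamma$ in total.

Order the sets indexed by $Z$ as $S^1,S^2,\dots$, so that their weights $\beta_t$ under $\pi^0+\pi^1$ are nonincreasing. Put $o_t=|S^t\cap\bigcup_{t'<t}S^{t'}|$. By Lemma C.1, $o_1+\dots+o_t\le\gamma st$ for every $t$.

For any coordinate $j$, the first set containing $j$ has weight under at most one of $\pi^0$ and $\pi^1$. The smaller of the two contributions of $Z$ at $j$ is thus at most $1/s$ times the total weight of the later sets containing $j$. Summing over $j$ and then summing by parts bounds the contribution of $Z$ by

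$$
\frac1s\sum_t\beta_to_t\le\gamma\sum_t\beta_t\le2\gamma.\qquad∎
$$

### C.2 A Hard Problem with a Sparse Solution

To a record $d=(i,a,y)\in[m]\times\{0,1\}\times\{\pm1\}^{p'}$, associate

$$
g_d(w)=\phi_{i,a}(w)+\big(\tfrac14-\langle y,w\rangle\big)_+.
$$

This function is convex, nonnegative and $2$-Lipschitz in $\ell_1$-norm. For a dataset of $m$ records, let $g$ be the average of these functions. Call the dataset *realizable* if $g(u)=0$ for some $u$ with exactly $s$ nonzero entries, all equal to $\pm1/s$.

**Lemma C.3.** *Let $\delta'\le1/(300m)$. For every $(1,\delta')$-DP algorithm, there is a realizable dataset on which its output satisfies $g(w)>\gamma$ with probability at least $1/200$.*

*Proof.* Draw $z\in\{0,1\}^m$ and $\theta\in[-1,1]^{p'}$ uniformly and independently. Given $\theta$, draw independent signs $y_{ij}$ with mean $\theta_j$. The $i$-th record is $(i,z_i,y_i)$, and $\bar y=\frac1m\sum_iy_i$.

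*Step 1: realizability.* Let $u$ equal $\operatorname{sign}(\theta)/s$ on $S_z$ and zero elsewhere. Then $\phi_{i,z_i}(u)=0$ for all $i$. Given $z$, each $\langle y_i,u\rangle$ is an average of $s$ independent signs of mean $1/2$. Hoeffding's inequality gives $\mathbb P[g(u)>0]\le me^{-s/32}\le1/200$.

It thus suffices to show that $\mathbb P[g(w)>\gamma]>\gamma$ and to average over datasets. Suppose instead that the event $E=\{g(w)\le\gamma\}$ has probability at least $1-\gamma$.

*Step 2: the output is spread out.* Since $\mathbb E\min\{1,g(w)\}\le2\gamma$, some $i$ satisfies $\mathbb E\min\{1,\phi_{i,z_i}(w)\}\le2\gamma$. Let $w'$ be the output after flipping $z_i$, which changes one record. The pairs $(w,1-z_i)$ and $(w',z_i)$ have the same law. Privacy therefore gives

$$
\mathbb E\min\{1,\phi_{i,1-z_i}(w)\}=\mathbb E\min\{1,\phi_{i,z_i}(w')\}\le2e\gamma+\delta'.
$$

By Lemma C.2,

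$$
\mathbb E\min\{1,\|w\|_{(b)}\}\le(8+2e)\gamma+\delta'\le0.14.
$$

Define $v=w-H_b(w)$ if $\|w\|_1\le2$, and $v=0$ otherwise. We always have $\|v\|_1\le2$ and $\|v\|_\infty\le2/(b+1)$, so

$$
\|v\|_2\le\frac{20}{\sqrt{hs}}\le\frac1{100m}.\tag{10}
$$

On $E$, we have $\|w\|_1\le1+\gamma$ and $\langle\bar y,w\rangle\ge1/4-\gamma$. Hence $\langle\bar y,v\rangle\ge0.23-\min\{1,\|w\|_{(b)}\}$ on $E$. Outside $E$, $\langle\bar y,v\rangle\ge-2$. It follows that

$$
\mathbb E\langle\bar y,v\rangle\ge0.99\cdot0.23-0.14-0.02\ge\frac1{20}.
$$

*Step 3: fingerprinting.* Under the uniform prior, the posterior mean of $\theta$ is $\frac m{m+2}\bar y$. Given the dataset, $v$ is independent of $\theta$. Therefore

$$
\frac1m\sum_i\mathbb E\langle y_i-\theta,v\rangle=\frac2{m+2}\mathbb E\langle\bar y,v\rangle\ge\frac1{30m}.\tag{11}
$$

Now fix any $i$. Let $v'$ be computed after replacing $y_i$ by an independent copy given $\theta$. Put $X=\langle y_i-\theta,v\rangle$ and $X'=\langle y_i-\theta,v'\rangle$. Both lie in $[-4,4]$.

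Given $\theta$ and $v'$, the variable $X'$ is centered and has variance at most $\|v'\|_2^2$. By (10), $\mathbb EX'_+=\frac12\mathbb E|X'|\le1/(200m)$. Applying privacy conditionally on $\theta$ and the two datasets gives

$$
\mathbb EX\le\mathbb EX_+\le e\,\mathbb EX'_++4\delta'\le\frac{e}{200m}+\frac4{300m}<\frac1{30m}.
$$

This holds for every $i$ and contradicts (11). ∎

### C.3 Smoothing and Scaling

**Lemma C.4.** *Let $c_0=1/(3.2\cdot10^6)$. Suppose that $\epsilon\le1$, $\delta\le1/(900n)$, $0\le\mu_2\le1/2$, and*

$$
600hs\le p,\qquad\sqrt{hs}\le n\epsilon,\qquad R\ge120(hs)^{3/2}\eta.
$$

*There is a loss satisfying (A1) such that, for every $(\epsilon,\delta)$-DP algorithm, some dataset of size $n$ has the following properties.*

- *The objective $f$ is nonnegative, $1$-smooth and $\mu_2$-strongly convex in $\ell_2$-norm.*
- *Some $u$ with exactly $s$ nonzero entries, all equal to $\pm R/s$, has $f(u)=\mu_2R^2/(2s)$.*
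- *With probability at least $1/200$, the output satisfies $f(w)\ge c_0\sqrt{hs}\,R\eta$.*

*Proof.* Put $t=\lfloor1/\epsilon\rfloor$ and $\omega=tm/n$. Then $\omega\le1$ and $m\eta/2\le\omega L\le m\eta$.

Extend $g_d$ to $\mathbb R^p$ by ignoring the last $p-p'$ coordinates. Define

$$
G_d(w)=\frac{LR}2g_d(w/R),\qquad \widetilde G_d(w)=\min_v\Big\{G_d(v)+\frac{\|v-w\|_2^2}{4\omega}\Big\}.
$$

The Moreau envelope $\widetilde G_d$ is convex, nonnegative, $1/(2\omega)$-smooth, and $L$-Lipschitz in $\ell_1$-norm. Since $G_d$ is $L\sqrt{p'}$-Lipschitz in $\ell_2$-norm,

$$
G_d-\omega p'L^2\le\widetilde G_d\le G_d.
$$

Add a null record with $\widetilde G_d=0$, and let $\ell(w;d)=\widetilde G_d(w)+\frac{\mu_2}2\|w\|_2^2$. This loss satisfies (A1).

Given $m$ records, repeat each one $t$ times and pad with null records to size $n$. The resulting $f$ has smoothness constant at most $1/2+\mu_2\le1$. By group privacy, the algorithm is $(1,et\delta)$-DP as a function of the $m$ records, and $et\delta\le1/(300m)$.

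Apply Lemma C.3 to the first $p'$ coordinates of $w/R$. Realizability provides $u$. With probability at least $1/200$,

$$
f(w)\ge\omega L\Big(\frac R{200}-\omega Lp'\Big)\ge\frac{m\eta R}{800}\ge c_0\sqrt{hs}\,R\eta.
$$

Here we used $\omega Lp'\le0.3(hs)^{3/2}\eta\le R/400$ and $m\ge\sqrt{hs}/4000$. ∎

### C.4 Proof of Theorem 5.1

Take $C_1$ sufficiently large and $c_1$ sufficiently small.

*Part 1.* Apply Lemma C.4 with $\mu_2=0$, $h=1$, sparsity $s'=\lfloor k_q/600\rfloor$ and radius $R'=(s')^{1-1/q}R$. Its hypotheses hold because $k_q\le\min\{p,n^2\epsilon^2\}$ and

$$
R/\eta\ge k_q^{1/2+1/q}\ge600(s')^{1/2+1/q}.
$$

The point $u$ is a minimizer, with $f(u)=0$ and $\|u\|_q=R$. With probability at least $1/200$, the excess risk is at least $c_0(s')^{3/2-1/q}R\eta$, as claimed.

*Part 2.* Apply Lemma C.4 with sparsity $s'=\lfloor s/600\rfloor$ and

$$
R=\frac{c_0(s')^{3/2}\eta}{\mu_2},\qquad h=\Big\lfloor\min\Big\{\Big(\frac{c_0}{120\mu_2}\Big)^{2/3},\ \frac p{600s'},\ s'\Big\}\Big\rfloor\ge1.
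$$

The three terms ensure, in order, that $R\ge120(hs')^{3/2}\eta$, that $600hs'\le p$, and that $h\le s'$. Also, $\sqrt{hs'}\le\min\{s,\sqrt p\}\le n\epsilon$.

The sparse point has $\|u\|_1=R\le s^{3/2}\eta/\mu_2$. Since $f\ge0$,

$$
f(u)-f^*\le f(u)=\frac{c_0^2(s')^2\eta^2}{2\mu_2}\le\frac{s^2\eta^2}{\mu_2}.
$$

With probability at least $1/200$,

$$
f(w)-f^*\ge f(w)-f(u)\ge c_0^2\Big(\sqrt h-\frac12\Big)\frac{(s')^2\eta^2}{\mu_2}.
$$

Finally, $\sqrt h-\frac12\ge\frac12\sqrt h$, and $\sqrt h$ is at least an absolute constant times $\min\{\mu_2^{-1/3},\sqrt{p/s},\sqrt s\}$. ∎
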